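# Minimax Regret with Costly Information Acquisition: Most Sets of Sources Need Only Be Tested

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for contextual bandits with costly information pay for learning a separate table for every set of sources. With $D$ sources of $M$ states each, at most $m$ of them observed simultaneously, these guarantees are vacuous for about $D^mM^m$ time steps. We show that for $m\ge2$ far fewer steps suffice, however the sources and rewards are correlated. For i.i.d. data, any fixed $m$, any fixed number of actions and $D\ge 32m$, the minimax regret against the best fixed set of sources and decision rule is, up to logarithmic factors,

$$\min\Big\{T,\ \sqrt{D^mM^{m/2}\,T}+\min\big\{(DM^m)^{1/4}T^{3/4},\ \sqrt{D^mM^m\,T}\big\}\Big\}$$

at every horizon $T$. Learning therefore takes about $D^mM^{m/2}+DM^m$ steps, and the regret can pass through a $T^{3/4}$ phase between two square-root phases. The algorithm attaining this rate uses memory exponential in $D$. A second algorithm uses only linear programs and matrix exponentials of polynomial size, and has the same learning time when $m\ge2$ and $D\ge M^5$.

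## 1. Introduction

In a contextual bandit with costly information (Atan & van der Schaar, 2016), a decision-maker pays to observe at most $m$ of $D$ sources, takes an action, and sees the reward of that action. It must learn both which sources are worth their price and how to act on them. If each source has $M$ states, there are $K\approx D^m$ candidate sets, each with a table of up to $S=M^m$ states. Estimating all these tables takes about $KS$ steps. This looks unavoidable without assumptions, because a set of $m$ sources can be informative while every other set of that size is useless.

That argument shows that every set must be examined, but not that every table must be estimated. All the tables are marginals of one distribution, whose entropy is only about $D\log M$. Our first algorithm, Test-and-Correct Policy Selection (TCPS), keeps a single model of this distribution. It tests the model's prediction for each set using about $\sqrt S$ samples. Whenever a prediction is poor, the samples spent on it improve the model, and the entropy limits how long this can continue. The total cost is about $K\sqrt S+DS$. We turn this into a regret bound and prove a lower bound that matches it up to logarithms, for every fixed $m$ and number of actions. Our second algorithm, Relaxed TCPS, replaces the joint model by a matrix of polynomial size.

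As an example, consider a clinic that may order $m$ finely graded tests for each patient. Earlier guarantees require at least as many patients as there are possible results, summed over all panels of tests. Our bounds show that a nearly optimal panel and treatment rule can be found while most of those results have never been seen. No independence, smoothness or latent-class assumption is needed.

## 2. Related Work

The closest work is Atan & van der Schaar (2016), who introduce the model and prove a gap-dependent logarithmic bound that sums over all sets of sources. A later version of their paper proves regret $\tilde O((\sqrt A+\sqrt K)\sqrt{\Psi T})$, where $A$ is the number of actions and $\Psi\approx KS$ is the number of partial states. Careful table-by-table estimation gives $\tilde O(\sqrt{KST})$ for fixed $A$. We show that this last rate is minimax optimal only from $T\approx K^2S/D$ onwards, and we find the optimal rate before that.

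Several other works restrict or price the observed features. Ben-David & Dichterman (1998) study learning from a few attributes per example. Cesa-Bianchi et al. (2011) and Merlis et al. (2025) treat linear prediction, and Zolghadr et al. (2013) treat adversarial prediction with priced features. Our setting has bandit feedback and places no restriction on the decision rule.

Our methods draw on the following ideas.

- Charging corrections of a model to its relative entropy is the principle of private multiplicative weights (Hardt & Rothblum, 2010). It does not apply directly here, because accepting every approximately correct table takes nearly $S$ samples (Valiant & Valiant, 2011). We instead pair a $\chi^2$ test in the style of Acharya et al. (2015) with the Soft-Bayes update (Orseau et al., 2017), whose progress per sample is governed by the same divergence.
- Actions are chosen by inverse gap weighting (Abe & Long, 1999), analyzed along the lines of Simchi-Levi & Xu (2022).
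- The relaxed algorithm uses matrix exponential weights (Tsuda et al., 2005; Hazan et al., 2012) and a constraint reduction of Cutkosky & Orabona (2018).
- The lower bound uses the priors of Paninski (2008), moment matching (Lepski et al., 1999; Cai & Low, 2011), and a duality argument as in O'Donnell & Zhao (2018). Its main new ingredient is Lemma 4, which fits many independent random tables on overlapping sets into one joint distribution.

## 3. Problem Formulation

There are $D$ sources with states in $[M]=\{1,\dots,M\}$, and $A$ actions, where $M,A\ge2$. Source $i$ has a known cost $c_i\ge0$, and $c(O)=\sum_{i\in O}c_i$. At each time $t$:

i. A context $x_t\in[M]^D$ and a reward vector $r_t\in[0,1]^A$ are drawn from an unknown joint distribution $F$, independently of the past. Both are hidden.

ii. The decision-maker chooses a set $O_t$ of at most $m$ sources, pays $c(O_t)$, and sees the state $s_t=(x_{i,t})_{i\in O_t}$.

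iii. The decision-maker chooses an action $a_t$ and sees $r_t(a_t)$.

A state records which sources were observed. For a state $s$ of $O$, let $p(s|O)=\Pr(x_O=s)$ and $\bar r(a,s)=\mathbb E[r(a)\mid x_O=s]$. The value of a set and the value of the oracle are

$$V(O)=\sum_s p(s|O)\max_a\bar r(a,s)-c(O),\qquad \rho^*=\max_{|O|\le m}V(O).$$

The regret of a possibly randomized algorithm is

$$\mathrm{Reg}_T=T\rho^*-\mathbb E\sum_{t=1}^T\big(r_t(a_t)-c(O_t)\big).$$

We write $K=\sum_{j\le m}\binom Dj$, $S=M^m$, $\Lambda=\log(ADST)$, and

$$\mathcal R(T)=\min\Big\{T,\ \sqrt{K\sqrt S\,T}+\min\big\{(DS)^{1/4}T^{3/4},\sqrt{KST}\big\}\Big\}.$$

The notation $\tilde O$ hides powers of $\Lambda$. For distributions $p,q$ we use $\chi^2(p,q)=\sum(p-q)^2/q$ and $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$.

## 4. Test-and-Correct Policy Selection (TCPS) Algorithm

We first solve an estimation problem. A hidden variable $\omega$ has an unknown law $P$ on a finite set $\Omega$. A *view* is a known channel $W$ from $\Omega$ to at most $N$ outcomes. Sampling the view returns an independent draw from $p^0=WP$. The goal is to estimate $p^0$ for each of at most $K$ views.

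Fix $\eta\in(0,1/2]$ and $\delta\in(0,1/7]$. An estimate $q$ is *accurate* if $H^2(q,p^0)\le10\eta$. *Smoothing* replaces an outcome by a uniform one with probability $\eta$. Let $\widetilde W$ and $p$ be the smoothed versions of $W$ and $p^0$. One sample of the view yields one sample of $p$.

A *$(\Phi_0,\gamma)$-predictor* keeps a state that is shared by all views. Given a view, it predicts a distribution $q$ with all entries at least $\eta/N$. It then receives an outcome $o\sim p$ and updates its state. We require a finite nonnegative potential $\Phi$, depending on the state and on $P$, which starts at no more than $\Phi_0$ and satisfies

$$\mathbb E[\Phi_{\rm before}-\Phi_{\rm after}]\ \ge\ \frac\gamma8\big(7\chi^2(p,q)-\eta\big)\tag{1}$$

from every state and for every view.

The predictor used by TCPS keeps a distribution $Q$ on $\Omega$, initially uniform. It predicts $q=\widetilde WQ$ and updates by

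$$Q(\omega)\leftarrow Q(\omega)\Big(1-\gamma+\gamma\,\frac{\widetilde W(o|\omega)}{q(o)}\Big).\tag{2}$$

Lemma 1 in Sec. 8 gives a test that separates $\chi^2(p,q)\le\eta$ from $\chi^2(p,q)\ge3\eta$ using $n=O(\sqrt N\log(1/\delta)/\eta)$ samples.

**Algorithm 1 (CERTIFY).** Process the views one at a time, without resetting the predictor. For the current view, repeat the following *block*:

1. Make $n$ updates. Keep the prediction $q$ made just before a uniformly random one of them.
2. Test $q$ on $n$ fresh samples. If the test accepts, output $q$ and move to the next view.

**Proposition 1.** *(a) With a $(\Phi_0,\gamma)$-predictor, CERTIFY uses at most $3nK+4\Phi_0/(\gamma\eta)$ samples in expectation. Given the past, each block outputs an inaccurate estimate with probability at most $\delta$.*

*(b) Update (2) with $\gamma=\eta/(16N)$ is a $(\log|\Omega|,\gamma)$-predictor.*

The expected cost of estimating all the views is thus

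$$O\Big(\frac{K\sqrt N\log(1/\delta)}{\eta}+\frac{N\log|\Omega|}{\eta^2}\Big).$$

For very small $\eta$ it is cheaper to output, for each view, the empirical distribution of $\lceil N\log(2N/\delta)/\eta\rceil$ unsmoothed samples. We call this procedure DIRECT.

In the bandit problem we take $\omega=(x,b)$, where $b\in\{0,1\}^A$ and $b(a)$ is a Bernoulli draw with mean $r(a)$. Then $\log|\Omega|\le D\log M+A$. A set $O$ and a randomized decision rule $w(a|s)$ define a view with outcome $(s,a,b(a))$, where $s=x_O$ and $a\sim w(\cdot|s)$. It has at most $N=2AS$ outcomes, and sampling it takes one time step.

**Algorithm 2 (TCPS).** Set $\delta=1/(7T^2)$, $\hat r_0\equiv1/2$ and $\mathcal O_1=\{O:|O|\le m,\ c(O)\le1\}$. Until time $T$, run rounds $\ell=1,2,\dots$ with $\epsilon_\ell=2^{-\ell}$ and $\eta_\ell=\epsilon_\ell^2/(800A)$:

1. Let $\hat\Delta_{\ell-1}(a,s)=\max_{a'}\hat r_{\ell-1}(a',s)-\hat r_{\ell-1}(a,s)$. For every action except one maximizer of $\hat r_{\ell-1}(\cdot,s)$, set
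$$w_\ell(a|s)=\frac1{A\,(1+\hat\Delta_{\ell-1}(a,s)/\epsilon_\ell)}.$$
Give the remaining probability to that maximizer.
2. Estimate the views $(O,w_\ell)$, $O\in\mathcal O_\ell$, with $\eta=\eta_\ell$. Use CERTIFY with a fresh predictor or DIRECT, whichever has the smaller sample bound.
3. From the estimate for $O$, read off the marginal $\hat p_\ell(s|O)$ and the conditional mean $\hat r_\ell(a,s)$ of the bit, taking $1/2$ if it is undefined. Set $\hat V_\ell(O)=\sum_s\hat p_\ell(s|O)\max_a\hat r_\ell(a,s)-c(O)$.
4. Let $\mathcal O_{\ell+1}$ contain the sets of $\mathcal O_\ell$ whose $\hat V_\ell$ is within $4\epsilon_\ell$ of the largest.

### 4.1. Regret Upper Bounds for TCPS

**Theorem 1.** *There is an absolute constant $C$ such that, for all $1\le m\le D$, all costs and all $F$, the regret of TCPS is at most*

$$C\min\Big\{T,\ \ A^{3/4}\Big(\sqrt{K\sqrt S\,T\Lambda}+\big(S(D\log M+A)\big)^{1/4}T^{3/4}\Big),\ \ A\sqrt{KST\Lambda}\Big\}.$$

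*For fixed $A$ this is $\tilde O(\mathcal R(T))$.*

### 4.2. Regret Lower Bounds

**Theorem 2.** *For every $m\ge1$ there is $\kappa_m>0$ with the following property. Let $D\ge32m$, $M,A\ge2$ and $T\ge1$, and let all costs be zero. Then every algorithm has, for some $F$,*

$$\mathrm{Reg}_T\ge\kappa_m\Lambda^{-7/2}\,\mathcal R(T).$$

*If $M\ge5$, the same holds when all sources have any common cost $c\le1/(16m)$.*

For fixed $m$ and $A$, Theorems 1 and 2 determine the minimax regret up to logarithmic factors, jointly in $D$, $M$ and $T$.

Put $T_0=\max\{K\sqrt S,DS\}$. Then $\mathcal R(T)=T$ for $T\le T_0$, while $\mathcal R(T)/T\le2(T_0/T)^{1/4}$ for $T\ge T_0$. In this sense $T_0$ is the *learning time*, up to logarithmic factors.

## 5. Relaxed Test-and-Correct Policy Selection (R-TCPS) Algorithm

Update (2) stores $M^D2^A$ weights. R-TCPS is Algorithm 2 with a smaller predictor.

Call a set *short* if it has at most $\lceil m/2\rceil$ sources. Let $\nu$ be $A$ times the number of short sets. Index coordinates by triples $(u,a,\beta)$, where $u$ is a state of a short set, $a$ is an action and $\beta$ is a bit. The corresponding coordinate of the vector $\varphi(\omega)$ is $1$ if $x$ agrees with $u$ and $b(a)=\beta$, and is $0$ otherwise. The matrix $X^*=\mathbb E[\varphi\varphi^\top]$ is positive semidefinite, has trace $\nu$, and has at most $2\nu S$ rows.

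Fix a split of each $O$ into two short sets. An outcome $o=(s,a,\beta)$ then gives two indices $i=(s',a,\beta)$ and $j=(s'',a,\beta)$, where $s'$ and $s''$ are the two parts of $s$. With $E_o=w_\ell(a|s)(e_ie_j^\top+e_je_i^\top)/2$, we have $p^0(o)=\langle E_o,X^*\rangle$.

The predictor keeps a symmetric matrix $Y$, initially zero, and proceeds as follows.

1. Set $X=\nu e^Y/\operatorname{tr}e^Y$ and $\xi(o)=\langle E_o,X\rangle$.
2. Find a distribution $q^0$ minimizing $\zeta=\|q^0-\xi\|_\infty$. This is a linear program. Its dual gives $v$ with $\|v\|_1\le1$ and $\langle v,p'-\xi\rangle\ge\zeta$ for every distribution $p'$. Predict the smoothed version $q$ of $q^0$.
3. On outcome $o$, set
$$G=\frac{E_o+\sum_{o'}v(o')E_{o'}}{(1-\eta)\,q(o)},\qquad Y\leftarrow Y+\gamma G-\gamma^2G^2.$$

**Proposition 2.** *With $\gamma=\eta^2/(512AN^2)$, this is a $(\nu\log(2\nu S),\gamma)$-predictor.*

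**Theorem 3.** *For fixed $m$ and $A$, all costs and all $F$, the regret of R-TCPS is*

$$\tilde O\Big(\sqrt{K\sqrt S\,T}+\big(D^{\lceil m/2\rceil}S^2\big)^{1/6}T^{5/6}\Big).$$

Each update needs one linear program and one matrix exponential, both of size polynomial in $D$ and $M$. If $m\ge2$ and $D\ge M^5$, then $D^{\lfloor m/2\rfloor}\ge S^{3/2}$, so $D^{\lceil m/2\rceil}S^2=O(K\sqrt S)$. In this range R-TCPS has the optimal learning time, although its bound is weaker than Theorem 1 at long horizons.

## 6. Illustrative Results

We illustrate the theorems by evaluating the rate. When $K\ge D\sqrt S$ it has the four phases in Table 1.

| Horizon | Minimax regret | Example: $m=4$, $M=D$ |
|---|---|---|
| $T\le K\sqrt S$ | $T$ | $T$, up to $T=D^6$ |
| $K\sqrt S\le T\le K^2/D$ | $\sqrt{K\sqrt S\,T}$ | $D^3\sqrt T$, up to $T=D^7$ |
| $K^2/D\le T\le K^2S/D$ | $(DS)^{1/4}T^{3/4}$ | $D^{5/4}T^{3/4}$, up to $T=D^{11}$ |
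| $T\ge K^2S/D$ | $\sqrt{KST}$ | $D^4\sqrt T$ |

Table 1. Minimax regret for fixed $m$ and $A$, up to logarithmic factors.

**Origin of the phases.** At accuracy $\epsilon$, each set needs a test costing $\sqrt S/\epsilon^2$ samples. About $\min\{K,D/\epsilon^2\}$ sets can carry independent signals of size $\epsilon$, and each of those costs $S/\epsilon^2$. In the $T^{3/4}$ phase this second cost dominates, and the number of such sets is still growing as the accuracy improves.

**Comparison with separate tables.** In the example, the bound $\sqrt{KST}$ is vacuous until $T=D^8$. TCPS reaches any fixed average regret after $\tilde O(D^6)$ steps. By then it has seen only a fraction $\tilde O(D^{-2})$ of the four-source states.

## 7. Conclusion and Future Work

For simultaneous observations, with $m$ and $A$ fixed and $D\ge32m$, we have determined the minimax regret up to logarithmic factors at every horizon. Consistency with one joint distribution is enough to reduce the learning time from $KS$ to $K\sqrt S+DS$.

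We have not determined the optimal dependence on growing $m$ or $A$, or the rate against an oracle that chooses sources sequentially. It also remains open whether the whole curve $\mathcal R(T)$ can be attained in polynomial time.

## 8. Proofs

### 8.1. Proof of Proposition 1

Write $\psi=p/q$ and $d=\chi^2(p,q)$. If $q\ge\eta/N$, then $\sum_o(\psi(o)-1)^2\le Nd/\eta$. Hence

$$\sum_o\psi(o)^2\le2N(1+d/\eta).\tag{3}$$

**Lemma 1.** *Given $q\ge\eta/N$, there is a test using $n=O(\sqrt N\log(1/\delta)/\eta)$ samples of $p$ which, with probability at least $1-\delta$, accepts if $d\le\eta$ and rejects if $d\ge3\eta$.*

*Proof.* Let $\hat p_1,\hat p_2$ be empirical distributions of two independent samples of size $n_0=\lceil160\sqrt N/\eta\rceil$. Put
$$Z=\sum_o\frac{(\hat p_1(o)-q(o))(\hat p_2(o)-q(o))}{q(o)}.$$
The vectors $(\hat p_i-q)/\sqrt q$ are independent. Each has mean $u=(p-q)/\sqrt q$ and covariance $\Sigma/n_0$, where $0\preceq\Sigma\preceq\operatorname{diag}(\psi)$. So $\mathbb EZ=\|u\|^2=d$.

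Let $\bar d=\max\{d,\eta\}$. By (3), $\sum\psi^2\le4N\bar d/\eta$, which also bounds $\max\psi^2$. Therefore
$$\operatorname{Var}Z=\frac{2u^\top\Sigma u}{n_0}+\frac{\operatorname{tr}\Sigma^2}{n_0^2}\le\frac{4\bar d\sqrt{N\bar d/\eta}}{n_0}+\frac{4N\bar d}{\eta n_0^2}\le\frac{\bar d^2}{36}.$$
By Chebyshev's inequality, $|Z-d|<\bar d/3$ with probability at least $3/4$. Take an odd number, at least $8\log(1/\delta)$, of independent copies. By Hoeffding's inequality, their median satisfies the same bound with probability at least $1-\delta$. Accept if the median is at most $2\eta$. ∎

*Part (a).* Condition on the past at the start of a block. Let $f$ be the probability that the block rejects, and let $d^*$ be the divergence of the kept prediction. Lemma 1 and Markov's inequality give $f\le\mathbb Ed^*/\eta+\delta$. The kept index is uniform, so by (1) the expected decrease of $\Phi$ during the block is at least
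$$\frac{n\gamma}8(7\,\mathbb Ed^*-\eta)\ \ge\ \frac{n\gamma\eta}8(7f-2)\ =\ \frac{n\gamma\eta}8\big(5-7(1-f)\big).$$

Let $B$ be the number of blocks. Sum this inequality over the first $\min\{B,j\}$ blocks. At most $K$ blocks accept and $\Phi\ge0$, so
$$\Phi_0\ge\frac{n\gamma\eta}8\big(5\,\mathbb E\min\{B,j\}-7K\big).$$
Letting $j\to\infty$ gives $2n\,\mathbb EB\le3nK+4\Phi_0/(\gamma\eta)$, which is the sample bound.

If $d^*<3\eta$, then $H^2(q,p)\le3\eta$. Also $H^2(p,p^0)\le\|p-p^0\|_1\le2\eta$. So $H^2(q,p^0)\le(\sqrt3+\sqrt2)^2\eta\le10\eta$. If $d^*\ge3\eta$, the test accepts with probability at most $\delta$.

*Part (b).* Update (2) preserves total mass and positivity. Take $\Phi=\mathrm{KL}(P\|Q)$, which starts at no more than $\log|\Omega|$. Let $\omega\sim P$ and $o\sim p$ be independent, and put $g=\widetilde W(o|\omega)/q(o)$. The expected decrease of $\Phi$ is $\mathbb E\log(1+\gamma(g-1))$.

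We have $\mathbb Eg=\sum p^2/q=1+d$. Since $\widetilde W^2\le\widetilde W$, we also have $\mathbb E(g-1)^2\le\mathbb Eg^2\le\sum\psi^2$. Now use (3) and the inequality $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. The expected decrease is at least
$$\gamma d-2\gamma^2N(1+d/\eta)=\frac\gamma8(7d-\eta).\qquad∎$$

Each output of DIRECT is also accurate with probability at least $1-\delta$. Indeed, the Bernoulli relative entropy dominates $(\sqrt{\hat p}-\sqrt p)^2$. The Chernoff bound then shows that each outcome contributes more than $\eta/N$ to $H^2$ with probability at most $\delta/N$.

### 8.2. Proof of Theorem 1

Let $\Delta(a,s)=\max_{a'}\bar r(a',s)-\bar r(a,s)$. For a fixed $O$, write $\mathbb E_s$ for the mean under $p(\cdot|O)$.

**Lemma 2.** *Suppose $O\in\mathcal O_\ell$ and its estimates in rounds $1,\dots,\ell$ are accurate. Then $|\hat V_\ell(O)-V(O)|\le2\epsilon_\ell$. Moreover, there is $g_\ell\ge0$ with $\mathbb E_sg_\ell\le\epsilon_\ell$ such that, for all actions and all states of positive probability,*
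$$|\hat r_\ell(a,s)-\bar r(a,s)|\le\Delta(a,s)/5+g_\ell(s).\tag{4}$$

*Proof.* First note that (4) implies
$$\big|\max_a\hat r_\ell-\max_a\bar r\big|\le g_\ell,\qquad|\hat\Delta_\ell-\Delta|\le\Delta/5+2g_\ell.\tag{5}$$
We prove (4) by induction, starting from $g_0=\epsilon_0=1$.

Let $H$ be the Hellinger distance between the true and estimated views in round $\ell$. Let $\pi$ and $\hat\pi$ be their marginals on $(s,a)$. Pointwise,
$$\sqrt\pi\,\big|\sqrt{\bar r}-\sqrt{\hat r_\ell}\big|\le\big|\sqrt{\pi\bar r}-\sqrt{\hat\pi\hat r_\ell}\big|+\big|\sqrt{\hat\pi}-\sqrt\pi\big|.$$
Each term on the right has Euclidean norm at most $H$. Also $|\bar r-\hat r_\ell|\le2|\sqrt{\bar r}-\sqrt{\hat r_\ell}|$. So $e(s)=\sum_aw_\ell(a|s)(\hat r_\ell(a,s)-\bar r(a,s))^2$ satisfies
$$\mathbb E_se\le16H^2\le\epsilon_\ell^2/(5A).$$

Every action has $1/w_\ell\le A(1+\hat\Delta_{\ell-1}/\epsilon_\ell)$. By the AM–GM inequality,
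$$|\hat r_\ell-\bar r|\le\sqrt{\frac{Ae}{\epsilon_\ell}\,(\epsilon_\ell+\hat\Delta_{\ell-1})}\le\frac{\epsilon_\ell+\hat\Delta_{\ell-1}}{10}+\frac{5Ae}{2\epsilon_\ell}.$$
Applying (5) for round $\ell-1$ gives (4) with
$$g_\ell=\frac{\epsilon_\ell}{10}+\frac{g_{\ell-1}}5+\frac{5Ae}{2\epsilon_\ell},$$
whose mean is at most $(0.1+0.4+0.5)\epsilon_\ell$.

Finally, total variation distance is at most $H$, so $|\hat V_\ell(O)-V(O)|\le H+\mathbb E_sg_\ell\le2\epsilon_\ell$. ∎

A set costing more than $1$ is worse than the empty set. So $\mathcal O_1$ contains an optimal set, and each step has regret at most $2$. At most $T$ blocks or direct estimates start by time $T$. Inaccurate outputs therefore contribute at most $2T\cdot T\delta\le1$ to the regret.

Suppose all outputs before round $\ell$ are accurate. By Lemma 2 the optimal set survives, and every $O\in\mathcal O_\ell$ has $\rho^*-V(O)\le8\epsilon_{\ell-1}=16\epsilon_\ell$. The definition of $w_\ell$ gives $\sum_aw_\ell\hat\Delta_{\ell-1}\le\epsilon_\ell$. By (5),
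$$\mathbb E_s\sum_aw_\ell(a|s)\Delta(a,s)\le\tfrac54(\epsilon_\ell+2\epsilon_{\ell-1})\le7\epsilon_\ell.$$
Each step of round $\ell$ thus has conditional expected regret at most $23\epsilon_\ell$. If $\bar n_\ell$ bounds the expected length of round $\ell$, then for every $\epsilon>0$,
$$\mathrm{Reg}_T\le1+23\Big(\epsilon T+\sum_{\ell:\ \epsilon_\ell\ge\epsilon}\epsilon_\ell\bar n_\ell\Big).\tag{6}$$

By Proposition 1 and the cost of DIRECT, we can take $\bar n_\ell=O(\min\{u_1\epsilon_\ell^{-2}+u_2\epsilon_\ell^{-4},\ u_3\epsilon_\ell^{-2}\})$, where
$$u_1=A^{3/2}K\sqrt S\Lambda,\qquad u_2=A^3S(D\log M+A),\qquad u_3=A^2KS\Lambda.$$
The sum in (6) is then $O(\min\{u_1/\epsilon+u_2/\epsilon^3,\ u_3/\epsilon\})$. The choices $\epsilon=\max\{(u_1/T)^{1/2},(u_2/T)^{1/4}\}$ and $\epsilon=(u_3/T)^{1/2}$ give the two nontrivial bounds. ∎

### 8.3. Proof of Theorem 2

In this subsection, constants depend only on $m$. For a vector $\sigma$, write $\sigma^I=\prod_{i\in I}\sigma_i$. The *moment vector* of a random $\sigma$ is $(\mathbb E\sigma^I)_{1\le|I|\le m}$. For signs, it determines the law of any $m$ coordinates.

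We use Bonami's inequality (O'Donnell, 2014, Ch. 9): a multilinear polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for all $q\ge2$.

**Lemma 3.** *Every vector $h$ with $\|h\|_2\le b_m:=3^{-m}/2$ is the moment vector of some distribution on signs.*

*Proof.* Moment vectors form a polytope. If $h$ lies outside it, separation gives $f=\sum_{1\le|I|\le m}f_I\sigma^I$ with
$$\max_\sigma f<\sum_If_Ih_I\le b_m\|f\|_2.$$
Hölder's inequality gives $\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}$, so Bonami's inequality yields $\|f\|_2\le3^m\|f\|_1$. Since $\mathbb Ef=0$, we have $\max f\ge\|f\|_1/2\ge b_m\|f\|_2$, a contradiction. ∎

Lemma 3 accommodates about $1/\epsilon^2$ signals of size $\epsilon$ in total. We need that many *per source*, and the next lemma provides them when the signals are random.

**Lemma 4.** *For each $m\ge2$ there is $C_m\ge1$ such that the following holds. Let $J_1,\dots,J_m$ be disjoint sets of size $g$. Call a set with one element in each a transversal. Let the variables $t_O$, one for each transversal, be independent, symmetric and bounded in absolute value by $\epsilon$. Put $t_I=0$ for all other sets $I$. Suppose*
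$$\lambda\ge1+\log g,\qquad\epsilon^2g^{m-1}\le\frac1{C_m\lambda^3}.$$
*Then, with probability at least $1-2e^{-\lambda}$, $t$ is the moment vector of a distribution on signs indexed by $J_1\cup\dots\cup J_m$.*

*Proof.* Let $\alpha=C'\lambda$. We choose $C'$ large first, and then $C_m$ large in terms of $C'$. For signs $\tau$ on $J_3\cup\dots\cup J_m$, define the $J_1\times J_2$ matrix
$$B(\tau)_{ij}=2\alpha\sum_Ut_{\{i,j\}\cup U}\,\tau^U.$$
Here $U$ runs over transversals of $J_3,\dots,J_m$, and $U=\emptyset$ if $m=2$.

*Step 1: all the matrices $B(\tau)$ are small.* For fixed $\tau$ and unit vectors $u,u'$, Hoeffding's inequality gives
$$\Pr\big(u^\top B(\tau)u'>1/2\big)\le\exp\Big(-\frac{g}{32\alpha^2\epsilon^2g^{m-1}}\Big)\le\exp\Big(-\frac{C_mg\lambda}{32C'^2}\Big).$$
The operator norm is at most twice the maximum of $u^\top Bu'$ over a pair of $1/4$-nets, each of size at most $9^g$. There are at most $2^{mg}$ choices of $\tau$. By a union bound, with probability at least $1-e^{-\lambda}$ we have $\|B(\tau)\|\le1$ for all $\tau$.

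On this event, draw $\tau$ uniformly. Then draw a centered Gaussian vector $v$ on $J_1\cup J_2$ with covariance
$$\frac1\alpha\begin{pmatrix}\mathrm{Id}&B(\tau)\\B(\tau)^\top&\mathrm{Id}\end{pmatrix},$$
and let $\xi=(v,\tau)$.

*Step 2: the moments of $\xi$ are close to $2t$.* Write $I=I_1\cup I_2\cup U$, where $I_1\subseteq J_1$, $I_2\subseteq J_2$ and $U$ lies in the other parts. By Wick's formula, $\mathbb E\xi^I=0$ unless $|I_1|=|I_2|=k$ for some $k$. For $k\le1$ the moment equals $2t_I$. For $k\ge2$, which forces $m\ge4$, it equals
$$e_I=2^k\sum_\pi\ \sum_{U_1\triangle\cdots\triangle U_k=U}\ \prod_{l=1}^kt_{\{i_l,\pi(i_l)\}\cup U_l}.$$
Here $I_1=\{i_1,\dots,i_k\}$, $\pi$ runs over bijections $I_1\to I_2$, and the $U_l$ are transversals of $J_3,\dots,J_m$. Put $e_I=0$ for all other $I$. The moment vector of $\xi$ is then $2t+e$. We regard $e$ as a polynomial defined for every $t$.

The monomials in each $e_I$ are distinct and multilinear. We count them over all $I$ with a given $k$. There are at most $g^{2k}$ choices of the pairs $(i_l,\pi(i_l))$. Since $|U|\le m-2k$, at most $m-2k$ elements occur exactly once among $U_1,\dots,U_k$. Their union therefore has at most $(k(m-2)+m-2k)/2$ elements. The total number of monomials is
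$$O\big(g^{2k+(k(m-2)+m-2k)/2}\big)=O\big(g^{m(k+1)/2}\big)=O\big(g^{k(m-1)}\big),$$
where the last step uses $(k-1)(m-2)\ge2$.

Condition on the magnitudes $|t_O|$, so that the signs are independent and uniform. Minkowski's and Bonami's inequalities give
$$\Big\|\sum_Ie_I^2\Big\|_\lambda\le\sum_I\|e_I\|_{2\lambda}^2=O\Big(\sum_{2\le k\le m/2}\big(2\lambda\epsilon^2g^{m-1}\big)^k\Big).$$
For large $C_m$, Markov's inequality now shows that $\sum_Ie_I^2\le(b_m/2)^2$ with probability at least $1-e^{-\lambda}$.

*Step 3: rounding and correction.* If $\|v\|_\infty\le1$, draw independent signs $\sigma_i$ with means $\xi_i$. Otherwise draw uniform signs, which happens with probability at most $4ge^{-\alpha/2}$.

For $\alpha\ge2m$, Hölder's inequality gives $\mathbb E(\xi^I)^2\le1$. By Cauchy–Schwarz, the squared distance between the moment vectors of $\sigma$ and $\xi$ is at most $(mg+1)^m\,4ge^{-\alpha/2}$. This is at most $(b_m/2)^2$ for large $C'$.

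So $\sigma$ has moment vector $2t+h$ with $\|h\|_2\le b_m$. Lemma 3 provides a law with moment vector $-h$. The equal mixture of the two laws has moment vector $t$. ∎

**An idealized problem.** Let all costs be zero, and let $y$ be a uniform sign. Action $1$ pays $\mathbf 1\{y=1\}$, and every other action pays $\mathbf 1\{y=-1\}$. Every reward thus reveals $y$. Source $i$ shows a pair $(\sigma_i,z_i)\in\{\pm1\}\times[M']$, where $M'=\lfloor M/2\rfloor$. Put $S'=M'^m$, so that $S'\ge S/3^m$.

Take a family $\mathcal H$ of $m$-sets, with a table $\theta_O:[M']^O\to[-\epsilon,\epsilon]$ for each $O\in\mathcal H$, where $\epsilon\le1$. In the idealized problem, observing $O\in\mathcal H$ produces $(x_O,y)$ with density
$$1+y\,\sigma^O\theta_O(z_O)\tag{7}$$
relative to the uniform law. Its value is $\frac12+\frac12\operatorname{avg}_z|\theta_O(z)|$. Every other set produces uniform data and has value $\frac12$.

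We bound the *selection regret* $\mathbb E\sum_t(\rho^*-V(O_t))$, which is at most the regret. Given priors $\mu_0,\mu_1$, let $\mathbb P_0$ draw all table entries independently from $\mu_0$. Let $\mathbb P_O$ do the same, except that the entries of $\theta_O$ come from $\mu_1$.

**Lemma 5.** *Let $|\mathcal H|\ge16$ and $n=\lfloor8T/|\mathcal H|\rfloor$. Suppose that:*

*(a) the laws of $n$ observations of one set under the two priors are within total variation $1/4$;*

*(b) under each $\mathbb P_O$, with probability at least $7/8$, the value of $O$ exceeds all other values by at least $\Gamma$.*

*Then every algorithm has expected idealized selection regret at least $\Gamma T/4$ under some $\mathbb P_O$.*

*Proof.* Generate in advance a stream of observations for each set. These streams are independent under each prior. Let $N_O$ count the times that $O$ is chosen. Some $O\in\mathcal H$ has $\mathbb E_0N_O\le T/|\mathcal H|$, so $\mathbb P_0(N_O\le n)\ge7/8$.

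The event $\{N_O\le n\}$ is determined by the algorithm's randomness, the other streams, and the first $n$ entries of the stream of $O$. By (a), $\mathbb P_O(N_O\le n)\ge5/8$. With probability at least $1/2$, this event and the event in (b) both occur. The algorithm then loses $\Gamma$ on at least $T-n\ge T/2$ steps. ∎

**Regret due to testing.** Let $\mathcal H$ contain all $m$-sets. Let $\mu_0$ be the point mass at $0$, and let $\mu_1$ be uniform on $\pm\epsilon$, with
$$\epsilon^2=\min\{1,\ |\mathcal H|\sqrt{S'}/(16T)\}.$$
Under $\mathbb P_O$, formula (7), read as a density on all of $(x,y)$, realizes the idealized problem exactly. Condition (b) holds with $\Gamma=\epsilon/2$.

For (a), let $\theta,\theta'$ be independent tables drawn from $\mu_1$. The divergence of the mixture from the uniform law satisfies
$$1+\chi^2=\mathbb E\big(1+\operatorname{avg}_z\theta(z)\theta'(z)\big)^n\le\cosh(n\epsilon^2/S')^{S'}\le e^{n^2\epsilon^4/(2S')}\le e^{1/8}.$$
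The total variation is at most $\frac12\sqrt{\chi^2}<\frac14$. So some instance has selection regret
$$\Omega\Big(\min\Big\{T,\sqrt{K\sqrt S\,T}\Big\}\Big).\tag{8}$$

**Regret due to estimation.** Let $L=\lceil\log_2(8S')\rceil$, which is $O(\Lambda)$. If $S'<32L^4\log(16K)$, then $S=O(\Lambda^5)$. In that case $\sqrt{KST}=O(\Lambda^{5/4})\sqrt{K\sqrt S\,T}$, and (8) already gives the required bound. So assume $S'\ge32L^4\log(16K)$.

*The family.* Put $k^*=\sqrt{T/(DS)}$. For $m\ge2$, let $g$ be the largest integer in $[1,D/m]$ with $g^{m-1}\le\max\{1,k^*\}$. For $m=1$, let $g=1$ and $C_1=1$. In both cases $g^{m-1}=\Omega(\min\{k^*,D^{m-1}\})$.

Form $\lfloor D/(mg)\rfloor$ disjoint groups of sources, each consisting of $m$ parts of size $g$. Let $\mathcal H$ contain all transversals of all groups. Then $|\mathcal H|\ge Dg^{m-1}/(2m)\ge16$. Take $\lambda=C''\Lambda$ for a large constant $C''$, and set
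$$\epsilon^2=\min\Big\{\frac1{C_m\lambda^3g^{m-1}},\ \frac{S'|\mathcal H|}{8T}\Big\}.$$
The first term is $\Omega(\lambda^{-3}\min\{1,\sqrt{DS/T}\})$. The second is $\Omega(\min\{\sqrt{DS/T},KS/T\})$. Therefore
$$\epsilon T=\Omega\Big(\lambda^{-3/2}\min\big\{T,(DS)^{1/4}T^{3/4},\sqrt{KST}\big\}\Big).\tag{9}$$

*The priors.* Let $j\sim\mathrm{Bin}(2L,1/2)$. Consider the two laws of $\epsilon(j-L)/L$, conditioned on $j$ being even and on $j$ being odd. Both are symmetric. For any function $f$ of $j$, the two expectations differ by
$$2^{1-2L}\sum_j(-1)^j\binom{2L}jf(j).$$
The sum is a finite difference of order $2L$, so the two laws have equal moments of every order below $2L$.

The second difference of $|j-L|$ equals $2$ at the center and $0$ elsewhere. The mean absolute values of the two laws therefore differ by
$$\frac\epsilon L\,4^{1-L}\binom{2L-2}{L-1}\ge\frac\epsilon{2L^2}.$$
Let $\mu_1$ be the law with the larger mean absolute value, and let $\mu_0$ be the other.

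*Condition (a).* Condition on the $n$ observed contexts, whose law does not depend on the prior. A cell $z$ observed $n_z$ times supplies $n_z$ signs $y\sigma^O$, which given the table are independent with mean $\theta_O(z)$. Different cells are independent.

Relative to uniform signs, the density of the signs in one cell has Fourier coefficient $\mathbb E\theta^{|I|}$ at the set $I$. By Parseval's identity, the total variation $\mathrm{TV}_z$ for this cell satisfies
$$\mathrm{TV}_z^2\le\sum_{j\ge2L}\binom{n_z}j\epsilon^{2j}.$$
Now $\mathbb E\binom{n_z}j\le(n/S')^j/j!$ and $n\epsilon^2\le S'$. Hence $\mathbb E\,\mathrm{TV}_z^2\le2/(2L)!\le4^{1-L}$. Summing over cells bounds the total variation by $S'2^{1-L}\le1/4$.

*Condition (b).* By Hoeffding's inequality, every $\operatorname{avg}_z|\theta_O(z)|$ is within $\epsilon/(8L^2)$ of its mean, except with total probability at most $2Ke^{-S'/(32L^4)}\le1/8$. So (b) holds with $\Gamma=\epsilon/(8L^2)$. By Lemma 5, the idealized selection regret is at least $\epsilon T/(32L^2)$ under some $\mathbb P_O$.

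*Realization.* Given the tables $\theta$, define a joint distribution $F_\theta$ as follows. Draw $(y,z)$ uniformly. Call the pair *good* if, in every group, the numbers $t_O=y\theta_O(z_O)$, padded with zeros, form a moment vector. For a good pair, draw the signs of the groups independently from laws with these moments, and draw all other signs independently and uniformly. For any other pair, draw all signs uniformly.

Given a good pair, the signs of any set of at most $m$ sources have exactly their idealized conditional law. Let $\beta(\theta)$ be the probability that $(y,z)$ is not good. Every observation under $F_\theta$ is then within total variation $\beta(\theta)$ of its idealized version. So values differ by at most $\beta(\theta)$, and the laws of the whole history differ by at most $T\beta(\theta)$. The two selection regrets thus differ by at most $3T^2\beta(\theta)$.

For fixed $(y,z)$, the numbers $y\theta_O(z_O)$ are independent, symmetric and bounded by $\epsilon$ under each prior. Lemma 4 and a union bound over groups give $\mathbb E\beta(\theta)\le2De^{-\lambda}$. When $m=1$, every pair is good.

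The average loss from realization is therefore at most $6DT^2e^{-\lambda}\le6e^{-(C''-2)\Lambda}$. The minimum in (9) is at least $1$, so for large $C''$ this loss is at most half of $\epsilon T/(32L^2)$. Hence some $F_\theta$ has selection regret
$$\Omega\Big(\Lambda^{-7/2}\min\big\{T,(DS)^{1/4}T^{3/4},\sqrt{KST}\big\}\Big).$$
Together with (8), this proves the theorem for zero costs.

**Positive costs.** Let $M\ge5$, and build the instances above on $M-3$ symbols. With probability $1/2$, replace the draw by an easy one that uses the three reserved symbols. In an easy draw, $y$ is uniform, and each source independently shows $y$ with probability $1/(2m)$ and a blank otherwise. At common cost $c$, the new value of $O$ is
$$\tfrac12V(O)+\Big[\tfrac12-\tfrac14\big(1-\tfrac1{2m}\big)^{|O|}-c|O|\Big].$$
For $c\le1/(16m)$, the bracket is nondecreasing in $|O|$ on $\{0,\dots,m\}$. The zero-cost value $V$ is maximized by an $m$-set. So every gap $\rho^*-V(O)$ retains at least half its size.

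Easy draws can be simulated. An algorithm for the new instances therefore gives one for the old instances with at most twice the selection regret. Replacing $M$ by $M-3$ changes only constants. ∎

### 8.4. Proofs of Proposition 2 and Theorem 3

Take $\Phi=\nu\log\operatorname{tr}e^Y-\langle Y,X^*\rangle$. It is nonnegative because $\langle Y,X^*\rangle\le\nu\lambda_{\max}(Y)$. It starts at no more than $\nu\log(2\nu S)$.

Since $\|E_o\|\le1$, we have $\|G\|\le4/q(o)\le4N/\eta$. Thus $\gamma\|G\|\le1/2$, and so $e^{\gamma G-\gamma^2G^2}\preceq\mathrm{Id}+\gamma G$. The Golden–Thompson inequality, $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$ for symmetric $Y$ and $Z$, now gives
$$\Phi_{\rm before}-\Phi_{\rm after}\ge\gamma\langle G,X^*-X\rangle-\gamma^2\langle G^2,X^*\rangle.$$

For the first term, the choice of $v$ and the bound $\xi(o)-\zeta\le q^0(o)$ give
$$\langle G,X^*-X\rangle\ge\frac{p^0(o)-\xi(o)+\zeta}{(1-\eta)q(o)}\ge\frac{p^0(o)-q^0(o)}{(1-\eta)q(o)}=\psi(o)-1.$$
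The right side has mean $d$ under $o\sim p$.

For the second term, $G$ is supported on the coordinates of the two short sets into which $O$ was split. The corresponding diagonal entries of $X^*$ sum to at most $2A$. Hence $\langle G^2,X^*\rangle\le32A/q(o)^2$. By (3) and Cauchy–Schwarz, $\sum\psi\le2N(1+d/\eta)$. Therefore
$$\gamma\,\mathbb E\langle G^2,X^*\rangle\le\frac{32A\gamma N}\eta\sum_o\psi(o)\le\frac{\eta+d}8.$$
This proves (1), and with it Proposition 2.

For fixed $m$ and $A$, Proposition 1(a) now gives
$$\bar n_\ell=\tilde O\big(K\sqrt S\,\epsilon_\ell^{-2}+D^{\lceil m/2\rceil}S^2\epsilon_\ell^{-6}\big).$$
Inequality (6) holds for any predictor. Applying it with
$$\epsilon=\max\big\{(K\sqrt S/T)^{1/2},\ (D^{\lceil m/2\rceil}S^2/T)^{1/6}\big\}$$
proves Theorem 3. ∎
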